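# THE SIZE OF THE SUPERDERIVATIVE AND OF THE KERNEL FOR A PIECEWISE LINEAR FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xia's directional subderivative and superderivative are infima over all quasidifferentials at a point, taken one direction at a time. Suppose that the directional derivative is piecewise linear, with $N$ linear components and Lipschitz constant $L$. Let $\sigma$ be the supremum of the subderivative and superderivative on the unit sphere, and let $\mu$ be the least radius of a ball about the origin containing a quasidifferential. Standard arguments give $L\le\sigma\le2\mu\le(N^2/4+1)L$.

We show that either of the first two inequalities can take up almost the whole quadratic range. The ratio $\sigma/L$ attains the optimal order $N^2$ in dimension $O(\log\log N)$. The ratio $\mu/\sigma$ can be at least of order $N^2/\log^*N$ in dimension $O(\log N)$. In the plane, where a ⊛-equivalent bounded subfamily always exists, the kernel can have diameter $N^{2-o(1)}L$.

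**Key words:** Quasidifferentiable function, directional superderivative, kernel, piecewise linear function, difference of convex functions, lower bound.

## 1. INTRODUCTION

A function $f$ is quasidifferentiable at $x\in\mathbf R^n$, in the sense of [3], if its directional derivative $h=f'(x;\cdot)$ has a *decomposition* $h=p-q$ into finite sublinear functions. The corresponding quasidifferential $[\underline\partial f(x),\bar\partial f(x)]$ is determined by taking $p$ and $q$ to be the support functions of $\underline\partial f(x)$ and $-\bar\partial f(x)$. Decompositions are not unique. To obtain invariant objects, Xia [12] introduced the directional subderivative and superderivative

$$\underline h(d)=\inf\,\{p(d)+q(-d)\},\qquad \bar h(d)=\inf\,\{q(d)+q(-d)\},\tag{1.1}$$

written there as $\underline f'(x;d)$ and $\bar f'(x;d)$. The infima run over all decompositions, and $h=\underline h-\bar h$. The associated sets

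$$S=\bigcap\big(\underline\partial f(x)+\bar\partial f(x)\big),\qquad \bar S=\bigcap\big(\bar\partial f(x)-\bar\partial f(x)\big)\tag{1.2}$$

will be called the *kernel*; see also [5], [15].

A *⊛-equivalent bounded subfamily* is a family of quasidifferentials, all lying in one ball $B_M(0)$, over which the infima (1.1) are unchanged. Assuming that one exists, Xia bounds the Lipschitz constants of $\underline h$ and $\bar h$ in terms of $M$, and constructs a pair of sets called the ⊛-kernel [12, Prop. 2.4, Th. 3.5].

Consider first a convex function. Then $\underline h=h$, $\bar h=0$, and the kernel is $[\partial f(x),\{0\}]$. One may take $M$ to be the Lipschitz constant of $h$. Thus the three quantities

$$L(h)=\operatorname{Lip}h,\qquad \sigma(h)=\sup_{|d|=1}\max\{\underline h(d),\bar h(d)\},\qquad \mu(h)=\inf_{h=p-q}\max\{\|p\|,\|q\|\},$$

where $\|g\|=\max_{|d|=1}|g(d)|$, agree up to a factor $2$. For a general function, the kernel lies in $B_{\sigma}(0)$, and every admissible bound $M$ is at least $\mu$.

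Two questions arise. Does taking the infima (1.1) bring the size down to that of the directional derivative? And if these infima are small in every direction, is there one small quasidifferential?

The purpose of this paper is to measure how badly both statements fail. We say that $h$ is *piecewise linear with at most $N$ components* if it is continuous and agrees at each point with one of $N$ fixed linear functions. Such an $h$ is its own directional derivative at the origin. It satisfies

$$L\le\sigma\le2\mu\le(N^2/4+1)L.\tag{1.3}$$

For all large $N$ we construct such functions with $L\le1$ and the following properties. Here $c,C>0$ denote absolute constants, and $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most $1$.

| Dimension | Property | Theorem |
|---|---|---|
| $O(\log\log N)$ | $\sigma\ge cN^2$ | 3.6(1) |
| $O(\log N)$ | $\sigma\le C\log^*N$ and $\mu\ge cN^2$ | 3.6(2) |
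| $2$ | $S$ and $\bar S$ have diameter at least $N^2e^{-C(\log N)^{2/3}}$ | 4.2 |

By (1.3), the first line is optimal up to a constant, the ratio $\mu/\sigma$ in the second is optimal up to a factor $O(\log^*N)$, and the third has the optimal exponent. A version of the second line in fixed dimension is also given. The planar example satisfies the hypothesis of [12], and its ⊛-kernel is large too. For the other examples we make no claim that a ⊛-equivalent bounded subfamily exists.

Decompositions of piecewise linear functions were constructed in [7], [9], and the number of pieces they need is studied in [2]. The closest lower bounds concern monotone paths in line arrangements [1], [4], [8]. By [1], a function of one variable with $N$ affine components can have $N^{2-o(1)}$ breakpoints; this is extended to several variables in [14]. Those results count pieces without restricting the slopes, whereas here the changes of slope must be large relative to $L$. We know of no earlier superlinear lower bound for $\sigma/L$, $\mu/\sigma$, or even $\mu/L$. The idea of letting translated copies share their lines comes from the work on monotone paths, and Section 4 adapts the construction of [1].

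## 2. ESTIMATES FOR THE SUBDERIVATIVE AND SUPERDERIVATIVE

In this section $h$ and $g$ are differences of finite sublinear functions. Recall that $\|p\|$ is the Lipschitz constant of a sublinear function $p$. The decomposition in the first proof is of the standard kind, cf. [7], [9].

**PROPOSITION 2.1** *One has $L(h)\le\sigma(h)\le2\mu(h)$. If $h$ is piecewise linear with at most $N$ components, then (1.3) holds.*

**PROOF** Every decomposition satisfies $h(y+d)-h(y)\le p(d)+q(-d)$, so $L\le\sigma$. The inequality $\sigma\le2\mu$ follows from (1.1).

Let $\langle a_i,\cdot\rangle$ be the components that agree with $h$ on nonempty open sets. They suffice to represent $h$, and $|a_i|\le L$. Put

$$Z=\tfrac12\sum_{i<j}|\langle a_i-a_j,\cdot\rangle|.$$

Where $h$ passes from the $i$-th to the $j$-th component along a line with direction $d$, the slope of $Z$ increases by at least $|\langle a_i-a_j,d\rangle|$. Hence $p=(Z+h)/2$ and $q=(Z-h)/2$ are convex and form a decomposition.

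For $|d|=1$ the numbers $\langle a_i,d\rangle$ lie in $[-L,L]$, and a point of this interval separates at most $N^2/4$ pairs of them. Therefore $\|Z\|\le N^2L/4$, which gives the last inequality. □

**LEMMA 2.2** *The functional $\mu$ is a seminorm, and $\mu(g)\le\|g\|$ if $g$ is convex or concave. If $g$ is the maximum or minimum of $g_1$ and $g_2$, then*

$$\mu(g)\le\mu(g_1)+\mu(g_2)+\|g\|.$$

**PROOF** The first assertions are immediate. For a maximum, the usual rule [3] gives the decomposition

$$q=q_1+q_2,\qquad p=\max\{p_1+q_2,\,p_2+q_1\}=g+q.$$

For a minimum, change signs. □

Lower bounds will come from testing along curves of bounded turn, a classical device for differences of convex functions, cf. [13]. For a continuous piecewise affine curve $\gamma:\mathbf R\to\mathbf R^n$ with successive velocities $v_0,\dots,v_l$, define the *turn* to be $\sum|v_i-v_{i-1}|$.

**LEMMA 2.3** *Let $\gamma$ have turn $\theta$, with first and last velocity $d$. Suppose that the slope of $h\circ\gamma$ drops by at least $1$ at each of $K$ points that are not vertices of $\gamma$. Then every decomposition satisfies*

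$$K\le q(d)+q(-d)+\theta\|q\|.$$

**PROOF** Between vertices, both $\psi=q\circ\gamma$ and $h\circ\gamma+\psi$ are convex. So the slope of $\psi$ is nondecreasing there, and it jumps by at least $1$ at each of the $K$ points. At a vertex $z$,

$$\psi'_-=-q'(z;-v_{i-1})\le q'(z;v_{i-1})\le\psi'_++\|q\|\,|v_i-v_{i-1}|.$$

The slope of $\psi$ is at least $-q(-d)$ on the first ray and at most $q(d)$ on the last. Adding its increments proves the lemma. □

For upper bounds we show that, in a fixed direction $d$, decompositions can be glued without increasing $q(d)+q(-d)$.

**LEMMA 2.4** *Let $n\ge2$, $|d|=1$, and let $\pi$ be the orthogonal projection onto $d^\perp$. Suppose that every unit vector of $d^\perp$ has an open conic neighborhood $W$ in $d^\perp$ such that $h$ agrees on $\pi^{-1}W$ with some $g$ satisfying $\bar g(d)<V$. Then $\bar h(d)\le V$.*

**PROOF** By compactness there is $\eta>0$ such that, for each unit $v\in d^\perp$, all unit vectors of $d^\perp$ within $2\eta$ of $v$ lie in a single $W$. Take a finite $\eta$-net $\{v_a\}$ of the unit sphere of $d^\perp$. Decompose the corresponding functions as $g_a=p_a-q_a$, with $q_a(d)+q_a(-d)\le V$.

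Add to both $p_a$ and $q_a$ a linear function and a nonnegative multiple of $|\langle d,\cdot\rangle|$, so that $q_a(\pm d)=V/2$. The points $\pm d$ lie in the closure of every $\pi^{-1}W$, and hence $p_a(\pm d)=h(\pm d)+V/2$. Thus all $p_a$ coincide on $\mathbf Rd$, as do all $q_a$. Consequently, for some $\Lambda>0$,

$$|p_a(z)-p_b(z)|,\ |q_a(z)-q_b(z)|\le\Lambda|\pi z|\qquad\forall a,b,z.$$

With $\lambda=\Lambda/\eta^2$, define the sublinear functions

$$p=\max_a\,(p_a+\lambda\langle v_a,\cdot\rangle),\qquad q=\max_a\,(q_a+\lambda\langle v_a,\cdot\rangle).$$

Let $\pi z\ne0$, put $v=\pi z/|\pi z|$, and choose $b$ with $|v-v_b|\le\eta$. If $|v-v_a|>2\eta$, then

$$\langle v_b-v_a,z\rangle=\tfrac12\big(|v-v_a|^2-|v-v_b|^2\big)|\pi z|>\eta^2|\pi z|.$$

Such an index $a$ attains neither maximum at $z$. Every other index satisfies $p_a(z)-q_a(z)=h(z)$. So $p-q=h$ outside $\mathbf Rd$, and by continuity everywhere. Finally, $q(d)+q(-d)=V$. □

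## 3. FUNCTIONS WHOSE QUASIDIFFERENTIALS ARE ALL LARGE

By a *code* we mean a set of $m\ge2$ points $c_0,\dots,c_{m-1}\in\mathbf R^r$, no three of them collinear. Its *cost* $w$ is the number of distinct values taken by a coordinate on the code, summed over the $r$ coordinates. We use two kinds:

- the *cube code* $\{0,1\}^r$, with $m=2^r$ and $w=2r$;
- the *parabola code* $\{(i,i^2):0\le i<m\}$, with $r=2$ and $w=2m$.

Every code will be dilated so that the cubes $c_i+[-1,1]^r$ are pairwise disjoint and no line meets three of them. A large enough dilation achieves this, because a limit of collinear triples is collinear. The cost is unchanged.

Fix codes $\{c_{j,i}\}$, $j=1,\dots,k$, with data $m_j,r_j,w_j$. Let $t\in\mathbf R$ and $y=(y_1,\dots,y_k)$, where $y_j\in\mathbf R^{r_j}$. Let $\rho_j,s_j$ be real parameters. Write

$$[u]_b=\max\{-b^+,\min\{u,b^+\}\},\qquad b^+=\max\{b,0\},\qquad b_{j,i}=\rho_j-\|y_j-\rho_jc_{j,i}\|_\infty.$$

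Define $u_0=0$ and

$$u_j(t,y)=\sum_{i=0}^{m_j-1}\big[\,t-is_j-u_{j-1}(t-is_j,y)\,\big]_{b_{j,i}}.\tag{3.1}$$

For each $j$, at most one $b_{j,i}$ is positive at any point, so $|u_j|\le\rho_j^+$. As a function of $(t,y;\rho,s)$, $u_k$ is continuous and positively homogeneous. Put

$$P_{-1}=P_0=1,\qquad P_j=m_jP_{j-2},\qquad E_j=1+5\sum_{l=1}^j\frac{w_l}{P_{l-1}},$$

$$r=\sum_{j=1}^kr_j,\qquad K=\prod_{j=1}^km_j=P_{k-1}P_k,\qquad N_0=E_k(P_{k-1}+P_k).$$

We shall obtain $K$ drops of slope from $N_0$ components. The gain is quadratic when $P_{k-1}=P_k$ and $E_k$ is bounded.

**LEMMA 3.1** *As a function of $(t,y;\rho,s)$, $u_k$ has at most $N_0$ components. Each has coefficient $0$ or $1$ on $t$, and involves at most one coordinate of $y$, with coefficient $\pm1$.*

**PROOF** Call a component *flat* or *steep* according as its coefficient on $t$ is $0$ or $1$. We list inductively $A_j$ flat and $B_j$ steep components for $u_j$, starting from $A_0=1$, $B_0=0$.

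At any point, $u_j$ equals $0$, some $\pm b_{j,i}$, or $t-is_j-\ell(t-is_j,y)$ for a component $\ell$ of $u_{j-1}$. The first two cases need at most $4w_j+1$ flat components. In the third case, a flat $\ell$ yields $m_j$ steep components. A steep $\ell=t+\ell_0$ yields only the flat component $-\ell_0$, whatever $i$ is. This preserves the stated form and gives

$$A_j\le B_{j-1}+5w_j,\qquad B_j\le m_jA_{j-1}.$$

By induction, $A_j\le E_jP_{j-1}$ and $B_j\le E_jP_j$. □

We now choose the parameters. For $\rho_j>0$, let $Q_{j,i}\subset\mathbf R^{r_j}$ be the cube $\{b_{j,i}\ge0\}$. Let $\delta_j$ be the least distance between two of these $m_j$ cubes, and $D_j$ the diameter of their union. Given $\varepsilon>0$, choose $\rho_1=1,s_1,\rho_2,s_2,\dots$ in this order, so that

$$s_j\ge8\rho_j,\qquad s_j\ge4K(D_1+\dots+D_j)/\varepsilon,\tag{3.2}$$

and, for $j\ge2$,

$$\rho_j=2m_{j-1}s_{j-1},\qquad s_j>2\rho_jD_{j-1}/\delta_{j-1}.\tag{3.3}$$

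A *node of level $j$* is a word $I=(i_j,\dots,i_k)$ with $0\le i_l<m_l$. For $j\ge2$, its *children* are the words $(i,i_j,\dots,i_k)$. Put

$$\tau_I=\sum_{l\ge j}i_ls_l,\qquad J_I=[\tau_I-2\rho_j,\ \tau_I+2\rho_j],\qquad b_I=b_{j,i_j}.$$

The *cylinder* of $I$ is $\{(t,y):y_j\in Q_{j,i_j}\}$. Its *cell* is

$$X_I=\{(t,y):t\in J_I,\ y_l\in Q_{l,i_l}\text{ for all }l\ge j\}.$$

Three facts follow directly from (3.1)–(3.3).

(P1) If $I'$ is a child of a node $I$ of level $j$, then $|t-\tau_I|\le\rho_j/2$ on $J_{I'}$. In particular, $X_{I'}\subset X_I$.

(P2) If $l$ is the highest position in which two nodes of the same level differ, their intervals are at least $s_l-4\rho_l\ge s_l/2$ apart. The numbers $s_l$ increase with $l$.

(P3) The function $u_k$ is the sum of the $U_I$ over the nodes of level $k$, where

$$U_I=\Big[\,t-\tau_I-\sum_{I'\text{ child of }I}U_{I'}\Big]_{b_I}.\tag{3.4}$$

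At level $1$ the inner sum is empty. At level $j\ge2$ it has at most one nonzero term, of absolute value at most $\rho_{j-1}\le\rho_j/2$.

Let $e$ denote the unit vector of the $t$-axis.

**LEMMA 3.2** *Under (3.2) and (3.3), there is a curve $\gamma(t)=(t,y(t))$ of turn at most $\varepsilon$, with first and last velocity $e$, along which the slope of $u_k$ drops by $1$ at $K$ points. Near each of these points, $\gamma$ is affine and lies in a cell of level $1$.*

**PROOF** There are $K$ nodes $I$ of level $1$. On $J_I$, set $y_l(t)=\rho_lc_{l,i_l}$ for all $l$. Interpolate affinely between consecutive intervals, and keep $y$ constant on the two remaining rays.

Suppose $l$ is the highest position in which the nodes of two consecutive intervals differ. Across the gap, $y$ moves by at most $D_1+\dots+D_l$ in time at least $s_l/2$. Its speed is at most $\varepsilon/(2K)$, so the two vertices of the gap contribute at most $\varepsilon/K$ to the turn.

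For $t\in J_I$, the ancestor of $I$ of level $j\ge2$ has truncation height $\rho_j$. By (P1) and (P3), its argument in (3.4) has absolute value at most $\rho_j$, so the truncation has no effect. The siblings of $I$ and of its ancestors contribute zero. Hence, on $J_I$,

$$u_k(\gamma(t))=\text{an affine function of }t+(-1)^{k-1}[t-\tau_I]_1.$$

The slope drops by $1$ at one of the points $\tau_I\pm1$, both of which are interior to $J_I$. □

This nearly straight curve visits every cell. A straight line visits very few.

**LEMMA 3.3** *Under (3.2) and (3.3), a line in the $(t,y)$-space meets at most two distinct cylinders and at most two cells of each level.*

**PROOF** The projection of the line to $\mathbf R^{r_j}$ is a line or a point, so it meets at most two cubes $Q_{j,i}$. This proves the assertion for cylinders and for cells of level $k$. It also shows that the line meets the cells of at most two children of any node.

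Assume that the line meets at most two cells of level $j\ge2$, but three of level $j-1$. Then two of the three have a common parent, and the third has another parent.

Between points of the line in the first two cells, $|\Delta t|\le\rho_j$ by (P1), and $|\Delta y_{j-1}|\ge\delta_{j-1}$. Between points in cells with different parents, $|\Delta t|\ge s_j/2$ by (P2), and $|\Delta y_{j-1}|\le D_{j-1}$. In particular, $t$ is not constant on the line. Since $|\Delta y_{j-1}|/|\Delta t|$ is the same for all pairs of its points,

$$\delta_{j-1}/\rho_j\le2D_{j-1}/s_j.$$

This contradicts (3.3). Downward induction completes the proof. □

The function $u_k$ will be used in two ways. First we leave the parameters free as additional variables.

**LEMMA 3.4** *There is a piecewise linear $h$ on $\mathbf R^{r+2k+1}$, with at most $N_0$ components, such that $L(h)\le2$ and $\bar h(e)\ge K$.*

**PROOF** Put $h(t,y,\rho,s)=u_k(t,y;\rho/R,s/R)$. By Lemma 3.1, for large $R$ all components have gradients of length at most $\sqrt3$.

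Fix a decomposition of $h$. For every $\varepsilon>0$, Lemma 3.2 supplies a curve on which the last $2k$ variables are constant. Lemma 2.3 gives $K\le q(e)+q(-e)+\varepsilon\|q\|$. Let $\varepsilon\downarrow0$, and then take the infimum over the decompositions. □

Next we fix the ratios of the parameters. The quasidifferentials remain large, but the superderivative becomes small in every direction.

**LEMMA 3.5** *There is a piecewise linear $h$ on $\mathbf R^{r+2}$, with at most $N_0+4r+5$ components, such that*

$$L(h)\le2,\qquad\sigma(h)\le300k,\qquad\mu(h)\ge K/3.$$

**PROOF** Fix $\rho,s$ satisfying (3.2) and (3.3) with $\varepsilon=1$, and write $z=(t,y)$. Choose $R$ larger than all $\rho_j$, $\tau_I$ and $\|\rho_jc_{j,i}\|_\infty$, and larger than the absolute values of the constant terms of the components of $u_k(\cdot\,;\rho,s)$. Require also that $\|z\|_\infty\le R-\rho_k$ on the cells of level $1$, which are bounded. Define

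$$h(z,\omega)=\big[u_k(z;\omega\rho/R,\omega s/R)\big]_{\omega-\|z\|_\infty}.\tag{3.5}$$

The truncation adds only the components $0$ and $\pm(\omega\pm z_a)$. All gradients have length at most $\sqrt3$. Moreover, $h(z,R)=u_k(z)$ on the cells of level $1$. Lemmas 3.2 and 2.3 therefore give $K\le3\|q\|$ for every decomposition.

To estimate $\sigma$ we verify the hypothesis of Lemma 2.4. Fix orthogonal unit vectors $d,v\in\mathbf R^{r+2}$. The set

$$\ell=\{z:(z,R)\in\operatorname{span}\{d,v\}\}$$

is a line or is empty. *Keep* a node if $\ell$ meets its cylinder and, when the node has a parent, the cell of that parent. The parent of a kept node is kept. By Lemma 3.3, at most two nodes of level $k$ are kept, at most two children of any node, and at most four nodes of any level.

Set $\tilde U_I=0$ for nodes that are not kept. For kept nodes, define $\tilde U_I$ by (3.4) with $\tilde U_{I'}$ in place of $U_{I'}$. Let $\tilde u$ be the sum of the $\tilde U_I$ over level $k$. Let $Y$ be the union of all cells and cylinders that $\ell$ does not meet. This set is closed and disjoint from $\ell$. We claim that

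$$\tilde u(z)=u_k(z)\qquad\forall z\notin Y.\tag{3.6}$$

Fix $z\notin Y$. We prove by induction on the level $j$ that $\tilde U_I(z)=U_I(z)$ whenever $I$ has no parent or $z$ lies in the cell of its parent. If $z$ is outside the cylinder of $I$, both values vanish. Otherwise $I$ is kept, because $z\notin Y$, and there are two cases.

- If $t\notin J_I$, then $|t-\tau_I|>2\rho_j$, while both inner sums have absolute value at most $\rho_j/2$. Both values equal $\operatorname{sign}(t-\tau_I)\,b_I(z)$.
- If $t\in J_I$, then $z\in X_I$. The inner sums are empty or agree by the induction hypothesis.

This proves (3.6).

Define $g$ by (3.5) with $\tilde u$ in place of $u_k$, the set of kept nodes being fixed. Both $g$ and $h$ vanish where $\|z\|_\infty\ge\omega$. By (3.6) and homogeneity, they agree outside the cone generated by the compact set

$$Y_0=\{(z,R):z\in Y,\ \|z\|_\infty\le R\}.$$

This set misses $\operatorname{span}\{d,v\}$, so its projection $\pi Y_0$ onto $d^\perp$ is compact and misses $\mathbf Rv$. The cone generated by $\pi Y_0$ is therefore closed. Its complement $W$ in $d^\perp$ is an open conic neighborhood of $v$, and $g=h$ on $\pi^{-1}W$.

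The formula for $g$ is a tree of at most $4k+1$ truncations. As functions of $(z,\omega)$, their heights $b$ are concave with $\|b\|\le3$. The linear terms $t-\tau_I\omega/R$ have norm at most $2$. Each argument $u$ consists of at most one linear term and two earlier truncations, so $\|u\|\le8$. Lemma 2.2 gives successively

$$\mu(b^+)\le6,\qquad\mu(\min\{u,b^+\})\le\mu(u)+14,\qquad\mu([u]_b)\le\mu(u)+23.$$

Including the linear terms, $\mu(g)\le25(4k+1)\le125k$. Thus $\bar g(d)<251k$, and Lemma 2.4 yields $\bar h(d)\le251k$. Finally, $\underline h(d)=h(d)+\bar h(d)\le251k+2$. □

It remains to select the codes. Let $F_j$ be the Fibonacci numbers, with $F_{-1}=1$ and $F_0=0$.

**THEOREM 3.6** *There are absolute constants $c,C>0$ such that, for every sufficiently large $N$, each of the following is satisfied by some piecewise linear function $h$ on $\mathbf R^n$ with at most $N$ components and $L(h)\le1$:*

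1. *$n\le C\log\log N$, and $\bar h(e)\ge cN^2$ for a unit vector $e$;*
2. *$n\le C\log N$, $\ \sigma(h)\le C\log^*N$, and $\mu(h)\ge cN^2$;*
3. *$n=2k+2$, $\ \sigma(h)\le Ck$, and $\mu(h)\ge c_kN^{2-2/F_{k+1}}$.*

*In part 3, $k\ge3$ is any fixed integer, and both $c_k>0$ and the threshold for $N$ depend on $k$.*

**PROOF** Take integers $0=G_{-1}=G_0<G_1<G_2<\cdots$ and $\nu\ge1$. Let $k$ be the least integer with $G_{k-1}\ge\nu$. Put

$$\nu_j=\min\{\nu,G_j\},\qquad m_j=2^{\nu_j-\nu_{j-2}}\quad(1\le j\le k).$$

Then $m_j\ge2$ and $P_j=2^{\nu_j}$, so

$$K=4^\nu,\qquad N_0=2E_k\,2^\nu.$$

Both kinds of code satisfy $w\le2m$, whence $w_k/P_{k-1}\le2$. For $j<k$ we have $P_{j-1}=2^{G_{j-1}}$ and $m_j\le2^{G_j-G_{j-2}}$. In each case below, the resulting function is divided by $2$ to obtain $L\le1$.

(1) Use parabola codes, with $G_j=F_j+j$ and $\nu=\lfloor\log_2(N/200)\rfloor$. Since $G_j-G_{j-1}-G_{j-2}=3-j$, we have $w_j/P_{j-1}\le2^{4-j}$ for $j<k$. Hence $E_k\le91$, $N_0\le N$ and $K\ge(N/400)^2$. Also $r=2k$ and $k=O(\log\nu)$. Apply Lemma 3.4.

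(2) Let $T_0=0$ and $T_j=2^{T_{j-1}}$. Use cube codes, with $G_j=2T_j$ for $j\ge0$ and the same $\nu$. For $1\le j<k$ we have $P_{j-1}=T_j^2$ and $w_j\le4T_j$. As $\sum_{j\ge1}1/T_j<2$, it follows that $E_k\le51$. Here $r=2\nu$, so

$$N_0+4r+5\le102\cdot2^\nu+8\nu+5\le N.$$

Again $K\ge(N/400)^2$, and now $k\le\log^*N+2$. Apply Lemma 3.5.

(3) For an integer $a\ge1$, use parabola codes with $G_j=a(F_{j+2}-1)$ and $\nu=G_{k-1}$. Then $w_j/P_{j-1}\le2^{a+1}$ for all $j\le k$, so $E_k\le11k2^a$. Since $r=2k$,

$$N_0+4r+5\le30k\,2^{aF_{k+1}},\qquad K=2^{2a(F_{k+1}-1)}.$$

Take the largest $a$ with $30k\,2^{aF_{k+1}}\le N$, and apply Lemma 3.5. □

**COROLLARY 3.7** *For the function of Theorem 3.6(2), the sets $S$ and $\bar S$ lie in the ball of radius $C\log^*N$ about the origin, but no quasidifferential lies in $B_M(0)$ for $M<cN^2$.*

**PROOF** If $u\in S$, then $\langle u,d\rangle\le\underline h(d)$ for every $d$, so $|u|\le\sigma(h)$. The same argument applies to $\bar S$ and $\bar h$. The last assertion is the bound on $\mu(h)$. □

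## 4. OTHER RESULTS

In the plane there is no gap between $\sigma$ and $\mu$. Every pair of compact convex sets contains an equivalent pair that is minimal under inclusion [10], and in $\mathbf R^2$ equivalent minimal pairs are translates of each other [6], [11]. Hence there is a quasidifferential $[A_0,B_0]$ such that every quasidifferential contains $[A_0+v,B_0-v]$ for some $v$. It follows, cf. [5], that

$$S=A_0+B_0,\qquad\bar S=B_0-B_0,\tag{4.1}$$

and that $\underline h,\bar h$ are the support functions of these sets. The single pair $[A_0,B_0]$ is a ⊛-equivalent bounded subfamily. Translating so that $0\in B_0$ gives $\mu\le\sigma$.

The gap between $L$ and $\sigma$, however, is nearly quadratic even here. We use the scheme of [1], in which small copies of a path are repeatedly placed at lattice points and joined by steeper segments. What we add is a bound on the slopes, obtained by stopping the iteration before they become too large.

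For $\xi=a+b\sqrt2$ with $a,b\in\mathbf Z$, write $\xi'=a-b\sqrt2$. Put

$$H_m=\{(\xi,\xi'):0\le a,b<m\}.$$

Its $m^2$ points have distinct first coordinates.

**LEMMA 4.1** *Every chord of $H_m$ has slope less than $6m^2$ in absolute value. If $\eta=(1+\sqrt2)^l$ with an integer $l\ge0$, and $\alpha=\pm\eta^2$, then $H_m$ is covered by at most $6\eta m$ lines of slope $\alpha$.*

**PROOF** A nonzero difference $(\zeta,\zeta')$ of points of $H_m$ satisfies $|\zeta\zeta'|\ge1$. Hence $|\zeta'/\zeta|\le\zeta'^2<6m^2$.

Since $\eta\eta'=\pm1$, we have $\eta'(\xi'-\alpha\xi)=(\eta\xi)'\pm\eta\xi$, with a sign independent of $\xi$. These numbers all lie in $2\mathbf Z$ or all lie in $2\sqrt2\,\mathbf Z$, and their absolute values are below $5\eta m$. So the intercept $\xi'-\alpha\xi$ takes at most $5\eta m+1$ values. □

**THEOREM 4.2** *For every sufficiently large $N$ there is a piecewise linear $h$ on $\mathbf R^2$, with at most $N$ components and $L(h)\le1$, such that for $e=(1,0)$*

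$$\underline h(e)=\bar h(e)\ge N^2\exp\big(-C(\log N)^{2/3}\big).\tag{4.2}$$

*The function has a ⊛-equivalent bounded subfamily, and the diameters of $S$ and $\bar S$ are at least the right-hand side of (4.2).*

**PROOF** By a *path* we mean the graph of a continuous piecewise affine function on a compact interval. Fix an integer $r\ge2$, and put

$$R=r^2,\qquad a_i=\Big\lceil\frac{R^2}{i(i+1)}\Big\rceil,\qquad m_i=2^{a_i}\quad(r\le i\le R),\qquad A=\sum_{i=r}^Ra_i.$$

Then $a_i\le R$ and $|A-r^3|\le r^2$. Choose a power $\eta_i$ of $1+\sqrt2$ with $3m_i\le\eta_i\le8m_i$.

Start with the graph of $-|t|$ on $[-1,1]$, and perform the following step for $i=R,R-1,\dots,r$. Replace the current path $\Gamma$ by the copies $v+\epsilon\Gamma$, $v\in H_{m_i}$. For small $\epsilon>0$ these lie over disjoint intervals. By Lemma 4.1, for small $\epsilon$ the chord from the end of one copy to the start of the next has slope less than $\eta_i^2$ in absolute value. So we can join these two points by two segments, of slopes $\eta_i^2$ and $-\eta_i^2$, and obtain a path again.

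The final path contains $4^A$ copies of the initial concave corner. Its slopes are bounded in absolute value by $\Lambda=64\cdot4^R$.

Step $i$ introduces at most $2m_i^2$ lines. By Lemma 4.1, a later step $j<i$ replaces each line of slope $\pm\eta_i^2$ by at most $6\eta_im_j\le2^{6+a_i+a_j}$ lines. Thus the binary logarithm of the number of lines descending from step $i$ is at most

$$1+2a_i+(i-r)(6+a_i)+\sum_{j<i}a_j\ \le\ A+1+6R+ia_i-\sum_{j>i}a_j.$$

Since

$$ia_i\le\frac{R^2}{i+1}+R,\qquad\sum_{j>i}a_j\ge\frac{R^2}{i+1}-R,$$

this is at most $A+8R+1$. The two initial lines have at most $2\cdot6^R\,2^A$ descendants. Altogether the path uses at most $(R+1)2^{A+8R+1}$ lines.

After a translation and a homothety, the path is the graph of a function $\varphi$ on $[0,1]$ with $\varphi(0)=0$. Extend $\varphi$ by constants on both sides, and put

$$h_0(t,\omega)=\begin{cases}\omega\,\varphi(t/\omega),&\omega>0,\\0,&\omega\le0.\end{cases}$$

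This function is continuous because $\varphi$ is bounded. The number of its components is at most

$$(R+1)2^{A+8R+1}+2\le2^{A+10R}\le2^{r^3+11r^2}.$$

The lines of $\varphi$ have intercepts at most $2\Lambda$ in absolute value, so $L(h_0)\le3\Lambda$. Lemma 2.3, applied to the straight line $t\mapsto(t,1)$, gives $\bar h_0(e)\ge4^A$.

Take the largest $r$ with $r^3+11r^2\le\log_2N$, and put $h=h_0/(3\Lambda)$. Then $A=\log_2N-O(r^2)$ and $\log_2\Lambda=O(r^2)$. Since $h(e)=0$, this proves (4.2). By (4.1), $B_0$ has width $\bar h(e)$ in the direction $e$, and both $S$ and $\bar S$ contain a translate of $B_0$. □

**REMARK 1** By their construction in [12, Sec. 3], the ⊛-subkernel and ⊛-superkernel contain vectors $\underline u,\bar u$ with $\langle\underline u,e\rangle=\underline h(e)$ and $\langle\bar u,e\rangle=\bar h(e)$. So (4.2) is also a lower bound for the largest norm of a vector in either part of the ⊛-kernel. It bounds from below the Lipschitz constants in [12, Prop. 2.4] as well, although $\underline h-\bar h$ is $1$-Lipschitz.

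**REMARK 2** We have not determined whether the factor $\log^*N$ in Theorem 3.6(2) can be removed, or whether the exponents in Theorem 3.6(3) are optimal for their dimensions.
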